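# Active Learning of Smooth Boundaries With Feature Noise: A Phase Transition Caused by Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner asks for the label of a point in $\mathbb R^d$ and receives the label of an unobserved random displacement of that point. Ramdas, Póczos, Singh and Wasserman analysed this Berkson model for one-dimensional thresholds, assuming a locally antisymmetric regression function. We study the nonparametric problem: the decision boundary is an $\alpha$-Hölder hypersurface, the labels satisfy Tsybakov's margin condition, and no symmetry is assumed. For three families of noise distributions we determine the active and passive minimax rates up to logarithmic factors, in every dimension $d\ge2$.

The value of feedback turns out to depend on the geometry of the noise. For noise uniform on a ball, or on any smooth positively curved convex body, active learning improves the exponent of the rate **if and only if $\alpha>2-2/d$**. It recovers its whole noiseless advantage only when $\alpha\ge2$. For noise uniform on a cube, the whole advantage survives for every $\alpha>1$. Two noise laws with the same degree of ill-posedness and the same passive rate can have different active rates.

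## 1 Introduction

The standard reason that active learning helps in nonparametric classification is localization. Once the boundary is known to accuracy $\varepsilon$, only a layer of volume $\varepsilon$ is worth querying. Castro and Nowak [5] showed that for Hölder boundaries this reduces the number of labels by a factor of order $\varepsilon$, whatever the smoothness. Locatelli, Carpentier and Kpotufe [9] made the strategy adaptive to unknown parameters.

This argument requires queries to land where they are aimed. Ramdas, Póczos, Singh and Wasserman [11] asked what remains when they do not. They treated a threshold on the line, with uniform noise of width $\sigma$ and a regression function antisymmetric around the threshold. Antisymmetry ensures that convolution leaves the threshold in place. For fixed $\sigma$, their active and passive rates are both of order $n^{-1/2}$. For a curved boundary, convolution generally moves the level set even when the profile across it is antisymmetric, so an inverse problem has to be solved.

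Earlier work on such inverse problems is mostly passive:

- Goldenshluger, Tsybakov and Zeevi [7] locate a change point from blurred data.
- Goldenshluger and Zeevi [6] give upper bounds for convex boundaries.
- Candès and Donoho [4] recover images with $C^2$ edges from Radon data.
- Loustau and Marteau [10] study Hölder boundaries under classical measurement error. Their upper and lower bounds do not match, and their Fourier assumptions exclude uniform noise.

On the active side, Boysen and Munk [3] observe that adaptive sampling cannot improve the rate for locating the jumps of a step function blurred by a bounded kernel. We know of no earlier minimax rates for actively learning a nonparametric boundary under feature noise.

### 1.1 Setup

**Boundary Classification.** Let $d\ge2$, $Q=[0,1]^{d-1}$ and $\mathcal X=Q\times[-\frac12,\frac12]$, with points written $x=(y,z)$. Labels are $Y\in\{\pm1\}$, and $f(x)=\mathbb E[Y\mid X=x]$. Outside $\mathcal X$ the oracle tosses a fair coin, so $f=0$ there.

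**Berkson Error Model.** The learner picks $W\in\mathbb R^d$ and sees only the label of $X=W+U$. The noise $U$ is drawn afresh for each query from a known, fixed, compactly supported density $q$. Thus
$$\mathbb E[Y\mid W=w]=\mathcal Tf(w):=\int f(x)q(x-w)\,dx .$$
We fix a ball $D\supset\mathcal X-\operatorname{supp}q$. Outside $D$, $\mathcal Tf$ vanishes.

**Noise Distributions.** A *symbol of order $m$* is a smooth function whose derivatives of order $i$ are $O((1+|\xi|)^{m-i})$. It is *elliptic* if its modulus is at least a constant times $|\xi|^m$ for large $\xi$. We consider three families, each with a degree of ill-posedness $\beta$.

- **Round.** Here $q=a\,r_+^s$, where $s\ge0$, the functions $a>0$ and $r$ are smooth, and $r_+^0=1\{r>0\}$. The set $K=\{r\ge0\}$ is a convex body. Its boundary is $\{r=0\}$, has positive Gaussian curvature, and satisfies $\nabla r\neq0$. We may take $a=1$ and $r=-1$ outside a large ball. Put $\beta=s+\frac{d+1}2$. Examples are the uniform law on a ball or ellipsoid, a Gaussian truncated to a ball, and the Epanechnikov density.
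- **Cusp.** The Fourier transform $\hat q$ is an elliptic symbol of order $-\beta<0$. An example is a multiple of $|u|^{\beta-d}$, $0<\beta<d$, smoothly cut off away from the origin.
- **Cube.** The noise is uniform on $[-\sigma,\sigma]^d$, and $\beta=d$.

**Sampling Strategies.** An active strategy may choose each query using all earlier labels. A passive strategy chooses all $n$ queries, possibly at random, before seeing any label. Our passive lower bound covers every such design. Our passive upper bound uses i.i.d. uniform queries on $D$.

**Function Class.** Fix $\alpha\ge1$, $L>0$, $k\ge1$ and $0<c<C<1$. Put $\ell=\lceil\alpha\rceil-1$. Let $\Sigma(\alpha,L)$ consist of the functions $g:Q\to[-\frac14,\frac14]$ whose derivatives of orders $1,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. Write $S(t)=\operatorname{sign}(t)|t|^{k-1}$. The class $\mathcal P$ consists of the measurable $f$ for which some $g\in\Sigma(\alpha,L)$ satisfies
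$$c\le \frac{f(y,z)}{S(z-g(y))}\le C\qquad\text{for }(y,z)\in\mathcal X,\ z\ne g(y).\tag{T}$$

**Loss Measure and Minimax Risk.** For a fixed $\theta\in[1,\infty]$, let $\mathcal R_n^P$ and $\mathcal R_n^A$ be the infima of $\sup_{f\in\mathcal P}\mathbb E\|\hat g-g\|_{L^\theta(Q)}$ over passive and active strategies with $n$ labels.

**Notation.** Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $d,\alpha,L,k,c,C,q,D$. For $p\in\mathbb R^{d-1}$, the gradient along a hyperplane of slope $p$ is $\nabla_p=\nabla_y+p\,\partial_z$.

## 2 Main Result and Comparisons

Put
$$\rho=\frac{d-1}{\alpha},\qquad \gamma=2k-1+2\beta+\rho .$$

**Theorem 1.** *Let $\alpha\ge1$, with $\alpha>1$ for cube noise. Up to logarithmic factors,*
$$\mathcal R_n^P\asymp n^{-1/\gamma},\qquad \mathcal R_n^A\asymp n^{-1/(\gamma-\kappa)} .$$
*For cusp and cube noise, $\kappa=1$. For round noise,*
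$$\kappa=\begin{cases}0,& 1\le\alpha\le 2-2/d,\\[2pt] d-2(d-1)/\alpha,& 2-2/d<\alpha<2,\\[2pt] 1,&\alpha\ge2.\end{cases}$$

Equivalently, feedback multiplies the number of labels needed for accuracy $\varepsilon$ by $\varepsilon^\kappa$. For uniform noise on a ball, the label complexities are as follows.

| Smoothness | Passive | Active |
|---|---|---|
| $1\le\alpha\le2-2/d$ | $\varepsilon^{-(2k+d+\rho)}$ | $\varepsilon^{-(2k+d+\rho)}$ |
| $2-2/d<\alpha<2$ | $\varepsilon^{-(2k+d+\rho)}$ | $\varepsilon^{-(2k+3\rho)}$ |
| $\alpha\ge2$ | $\varepsilon^{-(2k+d+\rho)}$ | $\varepsilon^{-(2k+d-1+\rho)}$ |

**Excess Risk.** For a noiseless test point uniform on $\mathcal X$, the minimax excess $0/1$ risks over all classifiers are $n^{-k/\gamma}$ and $n^{-k/(\gamma-\kappa)}$, up to logarithms.

For the upper bound, the graph of $\hat g$ has excess risk $\lesssim\|\hat g-g\|_\infty^k$, and Theorem 3 below applies. For the lower bound, given any classifier, let $\frac12-\hat g(y)$ be the length of its positive region on the vertical line over $y$. On that line it differs from the Bayes rule on a set of length at least $|\hat g(y)-g(y)|$. By (T) this costs $\gtrsim|\hat g(y)-g(y)|^k$. Jensen's inequality and Theorem 2 below finish the argument.

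**Zero Noise.** Formally setting $\beta=0$ and $\kappa=1$ gives the exponents of [5].

**Ill-posedness Does Not Determine the Active Rate.** The uniform law on a ball and the cusp $|u|^{-(d-1)/2}$ both have $\beta=\frac{d+1}2$, so their passive rates agree. Their active rates differ for every $\alpha<2$. The authors of [11] expected other symmetric noise laws to behave qualitatively like theirs. In higher dimensions, even rotation invariance does not ensure a common behaviour.

**Product Noise.** For independent noise coordinates of degrees $\beta_i$, the lower bound of [10] corresponds to $\beta=\beta_d+\alpha^{-1}\sum_{i<d}\beta_i$. Our model differs from theirs. In ours, the cube (all $\beta_i=1$) has the larger value $\sum_i\beta_i$, because tilted boundaries are harder than horizontal ones.

**The Edge of the Domain.** Unlike [11], we allow queries whose displacement may leave $\mathcal X$, and our upper bounds use this. Without antisymmetry, information from the edge matters. Already on the line, a mean-zero $2\sigma$-periodic perturbation is invisible to every query that stays $\sigma$ away from the edge.

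### 2.1 Geometry of Noise Convolution

The following informal picture explains $\kappa$. The hardest alternatives add bumps of height $\varepsilon$ and width $h=\varepsilon^{1/\alpha}$ to the boundary. The slack in (T) lets us cancel each bump's mass along vertical lines. A query $w$ then detects a bump only if the surface $w+\partial K$ is nearly *tangent* to the boundary there, within distance $\varepsilon$ and angle $\varepsilon/h$.

For $\alpha<2$, such queries fill a cap of thickness $\varepsilon$ and radius $\varepsilon/h$, which is much wider than the bump. The $h^{-(d-1)}$ caps have total volume
$$h^{-(d-1)}\cdot\varepsilon(\varepsilon/h)^{d-1}=\varepsilon^{d-2\rho}.$$
An active learner can restrict its queries to the caps. This helps only if their total volume is small, that is, if $\alpha>2-2/d$.

The learner could gain more if many caps overlapped, as they do when the boundary is flat. The main step in the lower bound is therefore to construct a boundary that is nearly tangent to *each* translate of $\partial K$ in very few places.

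### 2.2 Paper Roadmap

Theorem 1 follows from the next two results, which hold under its assumptions for all large $n$. Sections 3 and 4 prove them, and the appendices prove the supporting lemmas.

**Theorem 2 (Lower Bounds).** *In $L^1$ loss,*
$$\mathcal R_n^P\gtrsim n^{-1/\gamma},\qquad \mathcal R_n^A\gtrsim (n\log^{d+2}n)^{-1/(\gamma-\kappa)}.$$
*The logarithm can be omitted unless the noise is round and $\alpha<2$.*

**Theorem 3 (Upper Bounds).** *Fix $A>0$. For every $f\in\mathcal P$, with probability at least $1-n^{-A}$, the passive and active versions of algorithm REFINE satisfy, respectively,*
$$\|\hat g-g\|_\infty\lesssim\Big(\frac{\log n}n\Big)^{1/\gamma},\qquad \|\hat g-g\|_\infty\lesssim\Big(\frac{\log n}n\Big)^{1/(\gamma-\kappa)} .$$
*The constants may depend on $A$. The active version uses $O(\log n)$ rounds of feedback.*

## 3 Lower Bounds

Fix an even integer $N>\beta+d+1$. For cube noise, also require $N(1-1/\alpha)\ge d$. Let $c_0=(c+C)/2$, and fix a nonzero $\varphi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with $0\le\varphi\le1$. Throughout, $\eta>0$ is a sufficiently small constant.

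The first lemma moves the boundary by a perturbation with $N$ vanishing vertical moments.

**Lemma 4.** *There is $G\in W^{N,\infty}(\mathbb R^d)$, supported in $\operatorname{supp}\varphi\times[-2,2]$, such that*
$$c\le\frac{c_0S(t)+\partial_t^NG(y,t)}{S(t-\eta\varphi(y))}\le C\qquad\text{for }t\ne\eta\varphi(y).$$

Let $h=2^{-J}$ be small and put $\varepsilon=h^\alpha$. Divide $Q$ into $M=\varepsilon^{-\rho}$ cubes of side $h$, with centres $y_j$. Take a *base boundary* $g_0\in\Sigma(\alpha,L/2)$ with $|g_0|\le\frac18$. For $\omega\in\{0,1\}^M$ set
$$\Delta_j(y,z)=\varepsilon^{k-1}(\partial_t^NG)\Big(\frac{y-y_j}h,\frac{z-g_0(y)}\varepsilon\Big),\qquad f_\omega=c_0S(z-g_0(y))1_{\mathcal X}+\sum_j\omega_j\Delta_j .$$
By Lemma 4 and the homogeneity of $S$, we have $f_\omega\in\mathcal P$, with boundary
$$g_\omega=g_0+\eta\varepsilon\sum_j\omega_j\varphi\big((\cdot-y_j)/h\big).$$
Define
$$F_j=\mathcal T\Delta_j,\qquad V(w)=\sum_jF_j(w)^2 .$$

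We use Assouad's method [14]. Let $P_\omega$ be the law of all queries and labels, and let $\omega^j$ be $\omega$ with bit $j$ flipped. The two possible boundaries on cube $j$ are at $L^1$ distance $\asymp\varepsilon/M$. The risk averaged over $\omega$ is therefore
$$\gtrsim\varepsilon\big(1-\operatorname{avg}_{\omega,j}\mathrm{TV}(P_\omega,P_{\omega^j})\big).$$
Since $|\mathcal Tf_\omega|\le C<1$, the chain rule gives, for any strategy,
$$\sum_j\mathrm{KL}(P_\omega,P_{\omega^j})\lesssim\mathbb E_\omega\sum_{i\le n}V(W_i).$$
By Pinsker's and Jensen's inequalities, there is thus a constant $c_*>0$ such that
$$\max_\omega\mathbb E_\omega\sum_{i\le n}V(W_i)\le c_*\varepsilon^{-\rho}\quad\Longrightarrow\quad\sup_{f\in\mathcal P}\mathbb E\|\hat g-g\|_1\gtrsim\varepsilon.\tag{1}$$
It remains to choose $g_0$ so that $V$ is small.

**Lemma 5.** *Let $g_0(y)=p\cdot y+\tau$, where $p=(\eta,\dots,\eta)$ and $|\tau|\le\frac1{16}$. For all three noise families, $\|F_j\|_2^2\lesssim\varepsilon^{\gamma-\rho}h^{d-1}$. For cusp and cube noise, also $\sup_w\sum_j|F_j(w)|\lesssim\varepsilon^{k-1+\beta}$.*

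**Proof of Theorem 2 (Passive).** Use the base of Lemma 5 with $\tau$ uniform on $[-\frac1{16},\frac1{16}]$. Shift the grid by an independent uniform vector in $[0,h]^{d-1}$, and discard the cubes that leave $Q$. At least half remain, so (1) still holds with different constants.

All the $F_j$ are translates of one function. Hence, for every $w$, the average of $V(w)$ over the two shifts is $\lesssim h^{-(d-1)}\|F_j\|_2^2\lesssim\varepsilon^{\gamma-\rho}$. The law of a passive design does not depend on $f$, so some choice of shifts gives $\mathbb E\sum_iV(W_i)\lesssim n\varepsilon^{\gamma-\rho}$. Now (1) applies with $\varepsilon\asymp n^{-1/\gamma}$. ∎

**Proof of Theorem 2 (Active, cusp and cube noise).** Lemma 5 gives $\sup V\lesssim\varepsilon^{2k-2+2\beta}=\varepsilon^{\gamma-1-\rho}$. So (1) applies with $\varepsilon\asymp n^{-1/(\gamma-1)}$. ∎

For round noise we need to know where a bump can be seen. For a width $b\in[\varepsilon,\sqrt\varepsilon]$, the following quantity measures the failure of tangency:
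$$\Lambda(u,p)=1+\frac{|r(u)|}\varepsilon+\frac{b\,|\nabla_pr(u)|}\varepsilon .$$

**Lemma 6.** *Let the noise be round, $x_0\in\mathbb R^d$ and $|p|\le1$. Let $\tilde G$ range over a bounded subset of $W^{N,\infty}$ with supports in a fixed bounded set. Define $\Delta$ by*
$$\Delta\big(x_0+(by,\ \varepsilon t+b\,p\cdot y)\big)=\partial_t^N\tilde G(y,t).$$
*Then, for every $w$,*
$$|\mathcal T\Delta(w)|\lesssim\varepsilon^{1+s}b^{d-1}\Lambda(x_0-w,p)^{s-N}.$$

**Proof of Theorem 2 (Active, round noise, $\alpha\ge2$).** Take $g_0=0$ and $b=\sqrt\varepsilon\le h$. Cut each $\Delta_j$ into pieces using a smooth partition of unity $\sum_{i\in\mathbb Z^{d-1}}\chi(y/b-i)=1$, with $\chi$ compactly supported. Each piece is $\varepsilon^{k-1}$ times a function covered by Lemma 6, with $x_0=(bi,0)$ and $p=0$. There are $O(b^{-(d-1)})$ relevant indices $i$, each occurring for $O(1)$ values of $j$. Since $\varepsilon^{1+s}b^{d-1}=\varepsilon^\beta$,
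$$\sum_j|F_j(w)|\lesssim\varepsilon^{k-1+\beta}\sum_i\Lambda\big((bi,0)-w,\,0\big)^{-d}.$$

The map $u\mapsto(r(u),\nabla_yr(u))$ vanishes only at the top and bottom points $u_\pm$ of $K$. Positive curvature makes it a local diffeomorphism at both. Therefore
$$\Lambda(u,0)\gtrsim1+b^{-1}\min(1,|u-u_+|,|u-u_-|),$$
and the sum over $i$ is $O(1)$. So again $\sup V\lesssim\varepsilon^{\gamma-1-\rho}$, and (1) applies. ∎

For $\alpha<2$ we use a rough base, in the spirit of Whitney's function with many critical values [15].

**Lemma 7 (A boundary with few tangencies).** *Let the noise be round, $1\le\alpha<2$ and $b=h$. There is a smooth $g_0\in\Sigma(\alpha,L/2)$ with $|g_0|\le\frac18$, $|\nabla g_0|\le1$ and $|\nabla^ig_0|\lesssim h^{\alpha-i}$ for each $i\ge2$, such that $x_j=(y_j,g_0(y_j))$ and $p_j=\nabla g_0(y_j)$ satisfy*
$$\sup_{w\in D}\ \sum_j\Lambda(x_j-w,p_j)^{-(d+1)}\lesssim J^{d+2}\big(1+\varepsilon^{d-2\rho}\big).$$

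**Proof of Theorem 2 (Active, round noise, $\alpha<2$).** Take $g_0$ from Lemma 7. The functions
$$e_j(y)=\varepsilon^{-1}\big[g_0(y_j+hy)-g_0(y_j)-h\,p_j\cdot y\big]$$
and their derivatives are uniformly bounded on $\operatorname{supp}\varphi$. Hence Lemma 6 applies to $\varepsilon^{1-k}\Delta_j$, with $\tilde G(y,t)=G(y,t-e_j(y))$. As $2(N-s)\ge d+1$,
$$V(w)\lesssim\varepsilon^{2k+2s+2\rho}\sum_j\Lambda(x_j-w,p_j)^{-(d+1)}.$$
Now $2k+2s+2\rho=\gamma-\rho-(d-2\rho)$, and in this range $\kappa=\max(0,d-2\rho)$. Since $V=0$ outside $D$, Lemma 7 yields
$$\sup V\lesssim J^{d+2}\varepsilon^{\gamma-\kappa-\rho}.$$
Apply (1) with $\varepsilon\asymp(n\log^{d+2}n)^{-1/(\gamma-\kappa)}$. ∎

## 4 Upper Bounds

The algorithm tests a candidate boundary by averaging $f$ over thin regions just above and below it. Probe functionals of this kind appear in [6, 7]. Halving the uncertainty in successive epochs follows ACTPASS [11].

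Fix a smooth $\Phi\ge0$ with integral one, supported in $[-\frac12,\frac12]^{d-1}\times[-1,1]$. A *probe* of thickness $\varepsilon$ and width $b$, where $\varepsilon\lesssim b\le1$, is a function
$$\psi(y,z)=\frac1{\varepsilon b^{d-1}}\Phi\Big(\frac{y-y_0}b,\frac{z-P(y)}\varepsilon\Big).$$
Here $y_0\in Q$, and $P$ is a polynomial of degree at most $\ell$ with coefficients $O(1)$.

**Lemma 8.** *For each probe $\psi$ there is a real function $v$, supported in $D$, with $\int v\,\mathcal Tf=\int\psi f$ for all $f\in\mathcal P$. It satisfies:*

1. *$\|v\|_2^2\lesssim\varepsilon^{-2\beta-1}b^{-(d-1)}$ for all three noise families;*
2. *$\|v\|_1\lesssim\varepsilon^{-\beta}$ for cusp and cube noise;*
3. *$\|v\|_1\lesssim\varepsilon^{-1-s}b^{-(d-1)}$ for round noise, provided $b\le\sqrt\varepsilon$.*

This gives two unbiased estimators of $\int\psi f$.

- **Passive.** Draw $W$ uniformly on $D$ and record $|D|\,v(W)Y$. The second moment is $|D|\,\|v\|_2^2$, and one sample can serve all probes.
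- **Active.** Draw $W$ from the density $|v|/\|v\|_1$ and record $\|v\|_1\operatorname{sign}(v(W))Y$. The second moment is $\|v\|_1^2$.

If the second moment is $m_2$, a median of means based on $O(m_2\varepsilon^{2-2k}\log n)$ labels has error less than $c\varepsilon^{k-1}/2$, except with probability $n^{-A'}$. The constant $A'$ can be as large as we wish.

**Algorithm REFINE.** Start with $\hat g=0$ and $\varepsilon=\frac1{32}$. While the budget allows, run the following epoch with fresh labels.

1. Divide $Q$ into cubes $I$ of side $h\asymp\varepsilon^{1/\alpha}$, small enough that every $g'\in\Sigma(\alpha,L)$ is within $\varepsilon$, on $I$, of its Taylor polynomial $T_Ig'$ at the centre.
2. Divide each $I$ into $m_0^{d-1}$ equal subcubes. Choose the constant $m_0$ so that any polynomial of degree at most $\ell$ oscillates on each subcube by at most half its supremum norm on $I$. Put $b=h/m_0$, except that $b=\min(h/m_0,\sqrt\varepsilon)$ for active sampling with round noise.
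3. Take as *candidates* on $I$ a maximal $\varepsilon$-separated subset, in $L^\infty(I)$, of
$$\{T_Ig':\ g'\in\Sigma(\alpha,L),\ \|g'-\hat g\|_{L^\infty(I)}\le26\varepsilon\}.$$
4. For each candidate $P$ and each subcube centre $y_0$, estimate $\int\psi^\pm f$, where $\psi^\pm$ are the probes built on $P\pm4\varepsilon$. Accept $P$ if all its upper estimates are at least $c\varepsilon^{k-1}/2$ and all its lower estimates are at most $-c\varepsilon^{k-1}/2$.
5. On each $I$, replace $\hat g$ by an accepted candidate, if there is one. Halve $\varepsilon$.

Return $\hat g$ clipped to $[-\frac14,\frac14]$. When $\kappa=0$, the active version simply samples passively.

**Proof of Theorem 3 (Correctness).** The set in step 3 has diameter at most $54\varepsilon$ in a space of fixed dimension. So there are $O(1)$ candidates per cube and $O(\varepsilon^{-\rho})$ probes per epoch. By the label counts below, the total number of probes is polynomial in $n$. With probability at least $1-n^{-A}$, all estimates therefore have error less than $c\varepsilon^{k-1}/2$.

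On this event we show by induction that each epoch starts with $\|\hat g-g\|_\infty\le26\varepsilon$. This holds initially. Assuming it, some candidate on $I$ is within $2\varepsilon$ of $g$. Its probes lie in $\mathcal X$, at vertical distance at least $\varepsilon$ above and below the graph of $g$. By (T), this candidate is accepted.

Now let $P$ be any accepted candidate. On each subcube, $\int\psi^+f>0>\int\psi^-f$. So $g<P+5\varepsilon$ at some point of the subcube, and $g>P-5\varepsilon$ at some point. By continuity, the subcube contains a point where $|g-P|\le5\varepsilon$, and there $|T_Ig-P|\le6\varepsilon$. The choice of $m_0$ gives
$$\|T_Ig-P\|_{L^\infty(I)}\le6\varepsilon+\tfrac12\|T_Ig-P\|_{L^\infty(I)}.$$
Hence $\|g-P\|_{L^\infty(I)}\le13\varepsilon=26(\varepsilon/2)$, which completes the induction.

**Proof of Theorem 3 (Passive).** By Lemma 8(1), an epoch uses
$$O\big(\varepsilon^{-2\beta-1-\rho}\,\varepsilon^{2-2k}\log n\big)=O(\varepsilon^{-\gamma}\log n)$$
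labels. These costs grow geometrically, so the budget lasts until $\varepsilon\asymp(\log n/n)^{1/\gamma}$.

**Proof of Theorem 3 (Active).** The case $\kappa=0$ is covered by the passive bound. Otherwise an epoch uses $O(\varepsilon^{-\rho}\max\|v\|_1^2\,\varepsilon^{2-2k}\log n)$ labels.

For cusp and cube noise, $\|v\|_1\lesssim\varepsilon^{-\beta}$. The same holds for round noise with $\alpha\ge2$, since then $b\asymp\sqrt\varepsilon$. In these cases the cost is $O(\varepsilon^{-(\gamma-1)}\log n)$.

For round noise with $2-2/d<\alpha<2$, we have $b\asymp h$ and $\|v\|_1\lesssim\varepsilon^{-1-s-\rho}$. The cost is
$$O(\varepsilon^{-(2k+2s+3\rho)}\log n)=O(\varepsilon^{-(\gamma-\kappa)}\log n).$$
Summing over epochs finishes the proof. ∎

## 5 Conclusion

Under feature noise of fixed size, feedback can still save a polynomial factor in labels. How much it saves depends on how the noise spreads the evidence about a small piece of the boundary. Cusps and corners keep that evidence concentrated. A curved edge disperses it, and when $\alpha\le2-2/d$ no strategy gains more than logarithmic factors over uniform sampling.

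Our constants depend on the noise law, so we do not obtain the joint dependence on $n$ and a shrinking noise width that [11] gives for thresholds. The algorithm also needs to know $q$ and the class parameters. Finally, the lower bounds use $c<C$, and an exactly known label profile may lead to different rates.

## A Justifying Claims in the Lower Bounds

### Proof of Lemma 4

Take a smooth $\chi$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Put
$$\Delta^0(y,t)=c_0\chi(t)\big[S(t-\eta\varphi(y))-S(t)\big],\qquad \mu_i(y)=\int t^i\Delta^0(y,t)\,dt .$$
Substituting $t\mapsto t+\eta\varphi(y)$ in the first term shows that $\mu_i$ is smooth, is $O(\eta)$, and vanishes where $\varphi$ does. Choose $\chi_0,\dots,\chi_{N-1}\in C_c^\infty((1,2))$ with $\int t^l\chi_i=\delta_{il}$ for $l<N$. Set
$$\Delta^1=\Delta^0-\sum_{i<N}\mu_i(y)\chi_i(t),\qquad G(y,t)=\int\frac{(t-u)_+^{N-1}}{(N-1)!}\Delta^1(y,u)\,du .$$

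Then $\partial_t^NG=\Delta^1$. The first $N$ moments of $\Delta^1(y,\cdot)$ vanish, so $G$ has the stated support. The same substitution in the integral defining $G$ moves all dependence on $y$ out of $S$. Since $S$ is locally bounded, all derivatives of $G$ of order at most $N$ are bounded.

The ratio in the lemma equals $c_0$ for $|t|\le1$, and is $c_0+O(\eta)$ uniformly for $|t|>1$. ∎

### Proof of Lemma 5

Let $\Delta$ be a single $\Delta_j$, with $\theta=2$, or a signed sum $\sum_j\pm\Delta_j$, with $\theta=\infty$. Put $B=\varepsilon^{k-1}(\varepsilon h^{d-1})^{1/2}$ in the first case and $B=\varepsilon^{k-1}$ in the second. By construction, $\Delta=\varepsilon^N\partial_z^N\Gamma$ for a function $\Gamma$ with
$$\|\Delta\|_\theta+\|\Gamma\|_\theta+h^N\|\nabla_p^N\Gamma\|_\theta\lesssim B .$$
It suffices to prove $\|\mathcal T\Delta\|_\theta\lesssim\varepsilon^\beta B$.

*Round noise, $\theta=2$.* Equation (4) below gives $|\hat q|\lesssim(1+|\xi|)^{-\beta}$. Hence $|\hat q\hat\Delta|\lesssim\varepsilon^\beta|\hat\Delta|$ for $|\xi|\ge1/\varepsilon$, and $|\hat q\hat\Delta|\lesssim\varepsilon^\beta|\hat\Gamma|$ otherwise. Apply Plancherel's theorem.

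*Cusp noise.* Let $q_\lambda$, $\lambda=1,2,4,\dots$, be the Littlewood–Paley pieces of $q(-\cdot)$, with $q_1$ carrying the low frequencies. The symbol estimates give $\|\partial_z^iq_\lambda\|_1\lesssim\lambda^{i-\beta}$. By Young's inequality,
$$\|\mathcal T\Delta\|_\theta\lesssim B\sum_\lambda\lambda^{-\beta}\min\{1,(\varepsilon\lambda)^N\}\lesssim\varepsilon^\beta B.\tag{2}$$

*Cube noise.* The piece $q_1$ contributes $O(\varepsilon^NB)$. The normals $\pm(-p,1)$ have no zero coordinate. Choose $\vartheta$ smooth off the origin, homogeneous of degree zero, equal to $1$ near these normals, and supported where $\min_i|\xi_i|\gtrsim|\xi|$.

On that support, $\hat q=\prod_i\sin(\sigma\xi_i)/(\sigma\xi_i)$ is a sum of $2^d$ terms, each a symbol of order $-d$ times the exponential of a linear phase. Linear phases only translate kernels, so (2) applies to the pieces $\vartheta\hat q_\lambda$ with $\lambda\ge2$.

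Write $\xi=(\xi',\xi_d)$. On the support of $1-\vartheta$ we have $|\xi'+p\xi_d|\gtrsim|\xi|$, and
$$(1-\vartheta)\hat q_\lambda\hat\Delta=\pm\varepsilon^N\hat q_\lambda\cdot\frac{(1-\vartheta)\xi_d^N}{|\xi'+p\xi_d|^N}\cdot|\xi'+p\xi_d|^N\hat\Gamma .$$
The middle factor is smooth and homogeneous of degree zero, so its dyadic pieces have kernels bounded in $L^1$. As $N$ is even, the last factor is the Fourier transform of a linear combination of entries of $\nabla_p^N\Gamma$. Also $\|q_\lambda\|_1\lesssim\lambda^{-1}$, because $q$ has bounded variation. These terms therefore contribute $\lesssim(\varepsilon/h)^NB\le\varepsilon^dB$ in total. ∎

### Proof of Lemma 6

By mollification we may assume that $\tilde G$ is smooth and supported in $\{|y|,|t|\le A_0\}$, where $A_0\ge1$. Write $u=x_0-w$ and $\Lambda=\Lambda(u,p)$, and note that $\varepsilon\Lambda\lesssim1$. Define
$$r^\sharp(y,\tau)=\frac1{\varepsilon\Lambda}\,r\big(u+(by,\ \varepsilon\Lambda\tau+b\,p\cdot y)\big).$$
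Define $a^\sharp$ from $a$ in the same way, without the prefactor. Put
$$\Xi(t,\tau)=\int\tilde G(y,t)\,a^\sharp(y,\tau)\,r^\sharp(y,\tau)_+^s\,dy.$$
Then
$$\mathcal T\Delta(w)=\varepsilon b^{d-1}(\varepsilon\Lambda)^s\int(\partial_t^N\Xi)(t,t/\Lambda)\,dt .\tag{3}$$

On the region $|y|\le2A_0$, $|\tau|\le2A_0/\Lambda$, Taylor's theorem and $b^2\le\varepsilon$ give
$$r^\sharp=r_0+r_1\cdot y+O(1/\Lambda),\qquad\nabla_yr^\sharp=r_1+O(1/\Lambda).$$
Here $r_0=r(u)/(\varepsilon\Lambda)$ and $r_1=b\nabla_pr(u)/(\varepsilon\Lambda)$, so $|r_0|+|r_1|=1-1/\Lambda$. On this region, the derivatives of $r^\sharp$ and $a^\sharp$ of each order are uniformly bounded.

In particular, the integral in (3) is $O(1)$, which suffices if $\Lambda$ is bounded. For large $\Lambda$ there are two cases.

- If $|r_1|\le1/(8A_0)$, then $|r^\sharp|\ge\frac12$ on the region. So $(r^\sharp)_+^s$ is smooth there, with bounded derivatives.
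- Otherwise, rotate $y$ so that $r_1$ points along the first axis. Then $\partial_1r^\sharp\gtrsim1$, and we can use $r^\sharp$ as the first coordinate in the integral defining $\Xi$. This change of variables and its inverse have bounded derivatives in all variables, including $\tau$. After it, the singular factor no longer depends on $\tau$.

In both cases $\Xi$ is smooth for $|\tau|<2A_0/\Lambda$, and $|\partial_\tau^N\Xi|\lesssim1$. Along the line $\tau=t/\Lambda$, the operator $\partial_t+\Lambda^{-1}\partial_\tau$ is a total derivative, and $\Xi$ has compact support in $t$. Using this $N$ times,
$$\int(\partial_t^N\Xi)(t,t/\Lambda)\,dt=(-\Lambda)^{-N}\int(\partial_\tau^N\Xi)(t,t/\Lambda)\,dt=O(\Lambda^{-N}).\qquad∎$$

### Proof of Lemma 7

**Construction.** Let $\varphi_1$ be smooth, equal to $1$ on $[-\frac12,\frac12]^{d-1}$ and supported in $[-1,1]^{d-1}$. Let $\mathcal D_l$ be the set of dyadic subcubes $I\subset Q$ of side $2^{-l}$, with centres $y_I$. Take independent vectors $(\zeta_I^0,\zeta_I)$, uniform on $[-1,1]\times[-1,1]^{d-1}$, and put
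$$g_0(y)=\frac\eta J\sum_{l=1}^J2^{-l\alpha}\sum_{I\in\mathcal D_l}\varphi_1\big(2^l(y-y_I)\big)\big(\zeta_I^0+2^l\zeta_I\cdot(y-y_I)\big).$$
Level $l$ of this sum has $\alpha$-Hölder norm $O(1)$, and its $i$th derivatives are $O(2^{l(i-\alpha)})$. Every realization therefore has the required regularity.

Since $|r|+|\nabla r|$ is bounded below, we can choose $c_1>0$ with the following property: if $|r(u)|<c_1$ and $|\partial_zr(u)|<2c_1$, then $|\partial_ir(u)|\ge8c_1$ for some $i<d$. Write $u_j=x_j-w$ and $\Lambda_j=\Lambda(u_j,p_j)$. We split the indices $j$ into three groups. The first two are controlled for every realization and every $w$.

**Group 1: $|r(u_j)|\ge c_1$.** Here $\Lambda_j\gtrsim1/\varepsilon$. These indices contribute $O(h^{-(d-1)}\varepsilon^{d+1})=O(1)$.

**Group 2: $|r(u_j)|<c_1$ and $|\partial_zr(u_j)|<2c_1$.** Fix $i<d$, and consider those $j$ in the group with $|\partial_ir(u_j)|\ge8c_1$. As $|p_j|\le1$, we have
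$$\Lambda_j\gtrsim(h/\varepsilon)\big(1+|r(u_j)|/h\big).$$
Within a fixed distance of $y_j$, the $i$th partial derivative of $y\mapsto r((y,g_0(y))-w)$ has modulus at least $c_1$. Cut each line of grid points in direction $i$ into $O(1)$ short segments. On a segment containing such a $j$, the values $r(u_j)$ are $c_1h$-separated. Each line thus contributes $O((\varepsilon/h)^{d+1})$. There are $h^{-(d-2)}$ lines, so the group contributes
$$\lesssim(\varepsilon/h)^{d+1}h^{-(d-2)}\le\varepsilon^dh^{-2(d-1)}=\varepsilon^{d-2\rho}.$$

**Group 3: the remaining indices.** These satisfy $|\partial_zr(u_j)|\ge2c_1$. Moving $w$ by at most $\varepsilon$ changes $\Lambda_j$ by a bounded factor and leaves $|\partial_zr(u_j)|\ge c_1$. It therefore suffices to bound
$$Z_w=\sum_jX_j,\qquad X_j=\Lambda_j^{-(d+1)}1\{|\partial_zr(u_j)|\ge c_1\},$$
for $w$ in an $\varepsilon$-net of $D$ of size $O(\varepsilon^{-d})$. We fix $w$ and bound all moments of $Z_w$, by a conditioning argument modelled on local nondeterminism [2].

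The variable $X_j\in[0,1]$ is a deterministic function of the pair $(z,p)=(g_0(y_j),\nabla g_0(y_j))$. Put $\nu=\alpha d-(d-1)$. We claim that
$$\int_{|z|\le1}\int_{\mathbb R^{d-1}}X_j\,dp\,dz\lesssim\varepsilon(\varepsilon/h)^{d-1}=h^\nu .$$
Indeed, where $|\partial_zr|\ge c_1$, the affine map $p\mapsto\nabla_pr$ has Jacobian bounded below. So the inner integral is $\lesssim(\varepsilon/h)^{d-1}(1+|r|/\varepsilon)^{-2}$. The relevant values of $z$ are covered by $O(1)$ intervals on which $|\partial_zr|\ge c_1/2$, and integrating over these gives the factor $\varepsilon$.

Let $I\in\mathcal D_l$ contain $y_j$. Condition on all coefficients except $(\zeta_I^0,\zeta_I)$. Then $(z,p)$ is an affine function of $(\zeta^0_I,\zeta_I)$ with determinant $(\eta/J)^d2^{-l\nu}$. Consequently
$$\mathbb E[X_j\mid\text{all other coefficients}]\lesssim J^d(2^lh)^\nu .$$

Now fix indices $j_1,\dots,j_{m-1}$. Let $\delta_j$ be the sup-norm distance from $y_j$ to $\{y_{j_1},\dots,y_{j_{m-1}}\}$, with $\delta_j=1$ if $m=1$. If $\delta_j\ge2h$, choose $l\in\{1,\dots,J\}$ with $\delta_j/4<2^{-l}\le\delta_j/2$. The term of $g_0$ indexed by $I$ is supported within distance $3\delta_j/4$ of $y_j$, so it does not affect $X_{j_1},\dots,X_{j_{m-1}}$. If $\delta_j<2h$, use $X_j\le1$. In either case,
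$$\mathbb E[X_{j_1}\cdots X_{j_{m-1}}X_j]\lesssim J^d(1+\delta_j/h)^{-\nu}\,\mathbb E[X_{j_1}\cdots X_{j_{m-1}}],$$
with a constant independent of $m$. Moreover,
$$\sum_j(1+\delta_j/h)^{-\nu}\lesssim m\sum_{i\in\mathbb Z^{d-1},\ |i|_\infty\le1/h}(1+|i|)^{-\nu}\lesssim mJ\big(1+h^{\nu-(d-1)}\big),$$
and $h^{\nu-(d-1)}=\varepsilon^{d-2\rho}$.

Induction on $m$ gives $\mathbb EZ_w^m\le m!\,B^m$, where $B\asymp J^{d+1}(1+\varepsilon^{d-2\rho})$. Hence $\mathbb E\exp(Z_w/2B)\le2$. Summing over the net, some realization satisfies $\sum_w\exp(Z_w/2B)\lesssim\varepsilon^{-d}$. For this realization, $\max_wZ_w\lesssim BJ$. ∎

## B Inverting the Convolution, Justifying Lemma 8

### The Fourier transform of round noise

Let $H(\xi)=\max_{u\in K}\xi\cdot u$. This function is homogeneous of degree one and, by positive curvature, smooth off the origin. For large $\xi$,
$$\hat q(\xi)=a_+(\xi)e^{-iH(\xi)}+a_-(\xi)e^{iH(-\xi)},\tag{4}$$
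where $a_\pm$ are elliptic symbols of order $-\beta$. This is classical (see [8] for uniform noise), and we recall the argument.

For a unit vector $e$, let $q_e(t)$ be the integral of $q$ over the hyperplane $e\cdot u=t$. For $-H(-e)<t<H(e)$, the hyperplane is transversal to $\partial K$, so $q_e(t)$ is smooth in $(e,t)$.

Near $t=H(e)$, the Morse lemma with parameters gives coordinates $\upsilon$ on the hyperplane in which $r=r_*(e,t)-|\upsilon|^2$. The function $r_*$ has a simple zero at $t=H(e)$. Rescaling $\upsilon$ by $\sqrt{r_*}$ yields
$$q_e(t)=(H(e)-t)_+^{\beta-1}\,\tilde a(e,t).$$
Here $\tilde a$ is positive. It is smooth because the rescaled integral is a smooth even function of $\sqrt{r_*}$. The other endpoint is analogous.

Finally, $\hat q(\lambda e)=\int e^{-i\lambda t}q_e(t)\,dt$. Each endpoint contributes its phase times a symbol whose leading term is a nonzero multiple of $\lambda^{-\beta}$. This proves (4).

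### A local inverse

Let $B_0$ be an open ball centred at the origin that contains $\mathcal X$ and the supports of all probes. Put $B_1=2B_0$. We construct a distribution $E$ with $q*E=\delta_0$ on $B_1$. Zeros of $\hat q$ are handled by a one-sided geometric series, as in one-dimensional deconvolution [1].

For cube noise, take
$$E=(2\sigma)^d\sum_{l\in\{0,\dots,m-1\}^d}\partial_1\cdots\partial_d\,\delta_{(2l+\mathbf 1)\sigma}.$$
The sum telescopes to give $q*E=(\delta_0-\delta_{2m\sigma})^{\otimes d}$. This equals $\delta_0$ on $B_1$ when $m$ is a large constant.

For the other two families, let $\chi_\infty$ be smooth, zero on a sufficiently large ball and equal to one near infinity. For cusp noise, put $\hat E_0=\chi_\infty/\hat q$. For round noise, let $H_*(\xi)=H(\xi)+H(-\xi)$ and put
$$\hat E_0=\frac{\chi_\infty e^{iH}}{a_+}\sum_{l=0}^{m-1}\Big(-\frac{a_-}{a_+}\Big)^le^{ilH_*}.\tag{5}$$
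In both cases $q*E_0=\delta_0-R$. For cusp noise, $\hat R=1-\chi_\infty$, so $R$ is smooth. For round noise,
$$\hat R=1-\chi_\infty+\chi_\infty(-a_-/a_+)^me^{imH_*}.$$
By Euler's identity, $|\nabla H_*|$ is at least the minimal width of $K$. For a large constant $m$, the gradient of the phase $x\cdot\xi+mH_*(\xi)$ is therefore bounded away from zero for $x\in4B_1$. Integration by parts shows that $R$ is smooth on $4B_1$.

To remove $R$, we show that the bounded operator
$$\mathcal U:L^2(\mathbb R^d)\to W^{\beta,2}(B_1),\qquad\mathcal Uu=(q*u)|_{B_1},$$
is onto. Let $\phi\mapsto\tilde\phi$ be a bounded extension operator from $W^{\beta,2}(B_1)$ to functions in $W^{\beta,2}(\mathbb R^d)$ supported in $2B_1$. Then $E_0*\tilde\phi\in L^2$, and
$$\mathcal U(E_0*\tilde\phi)=\phi-(R*\tilde\phi)|_{B_1}.$$
The last term is a compact operator applied to $\phi$. So the range of $\mathcal U$ contains a closed subspace of finite codimension, and is itself closed.

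A functional annihilating the range is a compactly supported distribution whose convolution with $q(-\cdot)$ is zero. Both Fourier transforms are entire and $\hat q\not\equiv0$, so the functional is zero. Hence $\mathcal U$ is onto.

Choose $u_0\in L^2$ with $q*u_0=R$ on $B_1$, and set $E=E_0+u_0$.

### Proof of the identity and of parts 1 and 2

Put $v=1_D\operatorname{Re}(E*\psi)$. We have $q*E*\psi=\psi$ on $B_0$, and $\mathcal Tf$ vanishes off $D$. Fubini's theorem then gives $\int v\,\mathcal Tf=\int\psi f$.

The term $u_0*\psi$ has $L^2$ norm at most $\|u_0\|_2\|\psi\|_1=O(1)$. It also has $L^1(D)$ norm $O(1)$, so it is negligible in all three bounds.

Since $b\gtrsim\varepsilon$,
$$\|\nabla^i\psi\|_1\lesssim\varepsilon^{-i},\qquad\|\nabla^i\psi\|_2^2\lesssim\varepsilon^{-2i-1}b^{-(d-1)}.$$
For cube noise, parts 1 and 2 follow at once. For the other families, $|\hat E_0|\lesssim(1+|\xi|)^\beta$, and part 1 follows by interpolation. For cusp noise, $\hat E_0$ is a symbol of order $\beta$. A Littlewood–Paley decomposition gives
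$$\|E_0*\psi\|_1\lesssim\sum_\lambda\lambda^\beta\min\{1,(\varepsilon\lambda)^{-N}\}\lesssim\varepsilon^{-\beta},$$
which is part 2.

### Proof of part 3

By (5), $\hat E_0$ is a finite sum of terms $a_*e^{i\Theta}$. Each $a_*$ is a symbol of order $\beta$ vanishing near the origin. Each $\Theta$ is real, smooth off the origin and homogeneous of degree one. It suffices to treat one term.

Let $p=\nabla P(y_0)$. Because $b^2\le\varepsilon$, the function $\varepsilon^{-1}[P(y_0+by)-P(y_0)-b\,p\cdot y]$ is a polynomial in $y$ with bounded coefficients. After a translation, therefore,
$$\hat\psi(\xi)=\Psi(\mathsf A\xi),\qquad\mathsf A\xi=\big(b(\xi'+p\xi_d),\ \varepsilon\xi_d\big),$$
where $\Psi$ lies in a bounded set of Schwartz functions. Note that
$$\|\mathsf A\|\lesssim b,\qquad|\mathsf A\xi|\gtrsim\varepsilon|\xi|,\qquad\det\mathsf A=\varepsilon b^{d-1}.$$
Put $\Omega(\xi)=1+|\mathsf A\xi|$.

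We use the second dyadic decomposition of [12], in the form given in [13, Ch. IX, §4]. It is a partition of unity with bounded overlap, subordinate to sectors
$$|\xi|\asymp\lambda,\qquad\big|\xi/|\xi|-e\big|\lesssim\lambda^{-1/2},$$
where $\lambda$ is dyadic and $e$ runs over a $\lambda^{-1/2}$-separated net of unit vectors. Each sector has volume $\asymp\lambda^{(d+1)/2}$. In the coordinates $\xi=\lambda\tau_1e+\lambda^{1/2}\tau'$, with $\tau'\perp e$, the sector is a bounded set on which $\tau_1\asymp1$. On it, the cutoff, the function $\lambda^{-\beta}a_*$ and the reduced phase $\Theta(\xi)-\nabla\Theta(e)\cdot\xi$ have uniformly bounded $\tau$-derivatives of each order.

At every point $\xi$ of the sector,
$$\lambda^{1/2}\|\mathsf A\|\lesssim(\varepsilon\lambda)^{1/2}\lesssim\Omega(\xi),\qquad\lambda|\mathsf Ae|\lesssim|\mathsf A\xi|+\lambda^{1/2}\|\mathsf A\|\lesssim\Omega(\xi).$$
It follows that $\Omega$ varies by at most a constant factor over the sector. It also follows that each $\tau$-derivative of $\Psi(\mathsf A\xi)$ is $O(\Omega^{-N})$, because the factors produced by differentiating are absorbed by the rapid decay of $\Psi$.

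The $L^1$ norm of an inverse Fourier transform is unchanged by linear changes of the frequency variable and by linear phases. Since $s=\beta-\frac{d+1}2$, the sector contributes at most a constant times
$$\lambda^\beta\,\Omega^{-N}\asymp\int_{\text{sector}}|\xi|^s\,\Omega(\xi)^{-N}d\xi .$$
Summing over sectors, and using $|\xi|\lesssim\Omega/\varepsilon$ and $N-s>d$,
$$\|E_0*\psi\|_1\lesssim\varepsilon^{-s}\int_{\mathbb R^d}(1+|\mathsf A\xi|)^{s-N}d\xi\lesssim\varepsilon^{-1-s}b^{-(d-1)}.\qquad∎$$
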